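\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Lim}{\operatorname{Lim}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Distribution-free covariance estimation under Stein loss\\
with fewer observations than the rank:\\ the exact admissibility threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A covariance matrix of known rank $r$ is estimated from $n<r$ independent centered observations, by estimators of rank $n$, under the Stein type loss for singular matrices. The common law of the observations is unknown. It is only assumed to have a density on its $r$-dimensional range, finite second moments, and a finite risk for the usual estimators. We prove that the best multiple of the sample covariance matrix is admissible if and only if $r\ge\lfloor (n+1)^2/4\rfloor$. Below this threshold, one explicit estimator lowers the risk by at least a fixed amount under all these laws. We also determine the largest amount that can be guaranteed, up to a factor polynomial in $n$.
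\end{abstract}

\section{Introduction}\label{intro}

Consider a $p\times n$ data matrix
\begin{align}\label{model}
 X=(x_1,\dots,x_n)=BZ,\qquad 1\le n<r\le p,
\end{align}
where the unknown $p\times r$ matrix $B$ has known rank $r$, and the columns of $Z$ are drawn independently from an unknown law $P$ on $\mathbb R^r$. We let $P$ range over the class $\mathcal P$ of all laws with a density, mean zero, covariance $I_r$ and $E\ln|Z^\T Z|>-\infty$. The last condition says that the usual estimators have finite risk, and it holds whenever the density is bounded. The target is $\Sigma=BB^\T$, and $S=XX^\T$ has rank $n$ almost surely.

As in \citet{Tsukuma} and \citet{HL}, an estimator $\hat\Sigma$ takes positive semi-definite values of rank $n$, and the loss is
\begin{align}\label{loss}
 L(\hat\Sigma,\Sigma)=\tr(\Sigma^+\hat\Sigma)-\ln|\Lambda(\Sigma^+\hat\Sigma)|-n .
\end{align}
Here $\Sigma^+$ is the Moore--Penrose inverse, and $|\Lambda(\Sigma^+\hat\Sigma)|$ is the product of the $n$ positive eigenvalues of $\Sigma^+\hat\Sigma$. The loss is infinite if there are fewer than $n$. Since $S$ is not sufficient in \eqref{model}, we allow all measurable functions of $X$. The risk $R(\hat\Sigma)=E\,L(\hat\Sigma,\Sigma)$ is a function of $(B,P)$. The risk of $aS$ is $anr-n\ln a-E\ln|Z^\T Z|-n$. Hence the best multiple of $S$ found by \citet[Proposition 2.1]{Tsukuma} for normal data,
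\begin{align}\label{usual}
 \hat\Sigma_{a_o}=a_oS,\qquad a_o=1/r,
\end{align}
is the best multiple for every $P\in\mathcal P$.

For normal data, improvements on the multiples of $S$ go back to \citet{JS}, \citet{Haff} and \citet{DS} when $S$ is invertible. For singular $S$, see \citet{Konno} and \citet{CW} under quadratic losses. Under the loss \eqref{loss}, \citet{Tsukuma} extended the James--Stein and Stein estimators to all orderings of $n$, $r$ and $p$, and \citet{HL} did so for estimators of Haff type. Thus \eqref{usual} is inadmissible in the normal model for all $r>n\ge2$. Exact extensions such as \citet{KS} and \citet{HFM} assume that the whole data matrix is elliptically distributed, so that the observations are independent only in the normal case. The results of \citet{LW} allow independent non-normal observations, but they are asymptotic.

The optimality of $a_o$ does not depend on $P$. We ask whether the improvement over $a_oS$ can also be made independent of $P$. Put
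\[
 N_d=\lfloor (d+1)^2/4\rfloor,\qquad d=1,2,\dots,
\]
which is the strictly increasing sequence $1,2,4,6,9,12,\dots$ The answer is the same in the two cases $n<r=p$ and $n<r<p$, numbered $(i)$ and $(v)$ by \citet{HL}.
\begin{enumerate}
\item[(a)] If $r<N_n$, an explicit estimator has a risk smaller than that of $\hat\Sigma_{a_o}$ by at least a positive constant, for all $B$ and all $P\in\mathcal P$ (Theorem \ref{th1}).
\item[(b)] If $r\ge N_n$, then $\hat\Sigma_{a_o}$ is admissible in the model \eqref{model} (Theorem \ref{th2}).
\item[(c)] For $r<N_n$, the logarithm of the largest guaranteed reduction is given by an explicit formula, up to $O(\ln n)$ (Theorem \ref{th3}). As $n\to\infty$, the reduction stays away from zero if $r/n$ is bounded, and it is $\exp\{-(4+o(1))r/n\}$ if $n\ln n\ll r\ll n^2$.
\end{enumerate}
So a distribution-free improvement appears at about $2\sqrt r$ observations. Both sides of the threshold come from one classical fact: $1/N_n$ is the largest mass that a positive quadrature rule on $[0,1]$, exact up to degree $n-1$, can put at an endpoint.

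Section \ref{main} contains the three theorems and their proofs. Section \ref{num} gives some numerical values.

\section{Main results}\label{main}

Write $G=Z^\T Z=X^\T\Sigma^+X$. For a positive definite $n\times n$ matrix $A$, the positive eigenvalues of $\Sigma^+XAX^\T$ are those of $AG$. Therefore
\begin{align}\label{diff}
 L(a_oXAX^\T,\Sigma)-L(\hat\Sigma_{a_o},\Sigma)=\frac1r\tr\{(A-I_n)G\}-\ln|A| .
\end{align}
We use the Bernstein polynomials
\[
 \beta_{k,i}(u)=\binom{k-1}{i}u^i(1-u)^{k-1-i},\qquad 0\le i\le k-1 .
\]
They form a basis of the polynomials of degree less than $k$, and each has integral $1/k$ over $[0,1]$. The following facts are classical; the extremal problem behind them is discussed in \citet[Chapter 7]{Szego}.

\begin{lemma}\label{quad}
Let $d\ge1$. There is a finitely supported probability $\nu_d$ on $[0,1]$, with $\nu_d(\{0\})=1/N_d$, such that $\int f\,d\nu_d=\int_0^1f$ for all polynomials $f$ of degree less than $d$. There is also a polynomial $f_d$ of degree $d-1$ such that
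\begin{align}\label{fd}
 \int_0^1f_d=\frac1{N_d},\qquad \max(0,1-N_du)\le f_d(u)\le1\quad(0\le u\le1).
\end{align}
\end{lemma}

\begin{proof}
Write $d=2k+1+e$ with $e\in\{0,1\}$, so that $N_d=(k+1)(k+1+e)$. Take for $\nu_d$ the Radau rule with $k+1$ nodes, one of them $0$, if $e=0$, and the Lobatto rule with $k+2$ nodes if $e=1$. These rules have positive weights and the stated degree and endpoint weight \citep[25.4.31--32]{AS}. Their interior nodes are the zeros of the Jacobi polynomial
\[
 F(u)=P_k^{(1,e)}(1-2u)/P_k^{(1,e)}(1)={}_2F_1(-k,k+2+e;2;u).
\]
Put $f_d(u)=(1-u)^eF(u)^2$. It equals $1$ at $0$ and vanishes at the other nodes, which gives its integral. We have $0\le f_d\le1$ by \citet[Theorem 7.32.1]{Szego}. Finally, $f_d(u)=\prod_i(1-u/u_i)$ with $u_i>0$ and
\[
 \sum_i1/u_i=-f_d'(0)=e+k(k+2+e)=N_d-1 .
\]
For $u\le1/N_d$ all factors lie in $[0,1]$, so their product is at least $1-(N_d-1)u$.
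\end{proof}

\subsection{Improvement below the threshold}

Suppose that $n<r<N_n$, and choose $d\le n$ with $N_d>r$. Define scores $\psi_0,\dots,\psi_{n-1}$ by $f_d=\sum_i\psi_i\beta_{n,i}$, and set
\[
 c=2\Big(1+\frac{N_d}{n-1}\Big),\qquad \gamma=n\Big(\frac1r-\frac1{N_d}\Big)>0,\qquad V=c^2+\sum_{i=0}^{n-1}\psi_i^2 .
\]
Let $R_l$ be the number of observations whose Euclidean norm exceeds $\|x_l\|$. We consider the estimators
\begin{align}\label{est}
 \hat\Sigma_b=a_o\bigg(S-b\,\bigg\{c\,\frac{S^2-\sum_l\|x_l\|^2x_lx_l^\T}{\tr S}+\sum_{l=1}^n\psi_{R_l}\,x_lx_l^\T\bigg\}\bigg).
\end{align}
They are orthogonally and scale equivariant. The term $S^2/\tr S$ has the form of the Haff type correction of \citet{HL}, with their exponent $\alpha$ set to $-1$ and the sign reversed. The last term reweights the observations according to the ranks of their norms.

\begin{theorem}\label{th1}
Let $n<r<N_n$ and $0<b\le b_o=\gamma/V$. Then, for all $B$ and all $P\in\mathcal P$,
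\[
 R(\hat\Sigma_b)-R(\hat\Sigma_{a_o})\le-b\,(\gamma-bV).
\]
In particular, $b=b_o/2$ lowers the risk by at least $\gamma^2/(4V)$.
\end{theorem}

\begin{proof}
Let $K=X^\T X$, and let $K^\circ$ be $K$ with its diagonal set to zero. Then
\[
 \hat\Sigma_b=a_oX(I_n-b\Psi)X^\T,\qquad \Psi=c\,K^\circ/\tr K+\diag(\psi_{R_1},\dots,\psi_{R_n}).
\]
Almost surely the $R_l$ are a permutation of $0,\dots,n-1$. Hence $\tr\Psi=n\int_0^1f_d=n/N_d$ and $\tr\Psi^2\le V$. Since $\gamma<1$ and $V\ge4$, the eigenvalues of $b\Psi$ lie in $[-1/2,1/2]$. On this interval $-\ln(1-y)\le y+y^2$, so \eqref{diff} gives
\[
 R(\hat\Sigma_b)-R(\hat\Sigma_{a_o})\le-\frac br\,E\tr(\Psi G)+\frac{bn}{N_d}+b^2V .
\]
It remains to prove that $E\tr(\Psi G)\ge n$.

Put $w=\|x_1\|^2/\tr\Sigma$. Then $Ew=1$ and $w\le G_{11}$. Given $x_1$, the variable $R_1$ is binomial with parameters $n-1$ and $U=\Pr(\|x_2\|>\|x_1\|\mid x_1)$. As $f_d\ge0$, the diagonal part of $\Psi$ contributes
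\begin{align}\label{diagpart}
 nE\{G_{11}f_d(U)\}\ge nE\{wf_d(U)\}.
\end{align}

For the other part, let $M_t=E\{x_1x_1^\T e^{-t\|x_1\|^2}\}$. Its range lies in that of $\Sigma$, so the Cauchy--Schwarz inequality gives
\[
 E\big\{K_{12}G_{12}\,e^{-t(K_{11}+K_{22})}\big\}=\tr(M_t\Sigma^+M_t)
 \ge\frac{(\tr M_t)^2}{\tr\Sigma}=E\big\{wK_{22}\,e^{-t(K_{11}+K_{22})}\big\}.
\]
Multiply by $E\exp(-t\sum_{l\ge3}K_{ll})$ and integrate over $t>0$. Fubini's theorem applies because $|K_{12}|\le\tr K$ and $G_{12}$ is integrable. We obtain $E(K_{12}G_{12}/\tr K)\ge E(wK_{22}/\tr K)$. Summing over pairs, and noting that $K_{11}\le\frac12\tr K$ when $R_1\ge1$, we get
\begin{align}\label{offpart}
 E\,\frac{\tr(K^\circ G)}{\tr K}\ge nE\Big\{w\Big(1-\frac{K_{11}}{\tr K}\Big)\Big\}
 \ge\frac n2E\big[w\{1-(1-U)^{n-1}\}\big].
\end{align}
For $0\le u\le1$, the bound $(1-u)^{n-1}\le1/\{1+(n-1)u\}$ and \eqref{fd} yield
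\[
 \frac c2\{1-(1-u)^{n-1}\}\ge\frac{(n-1+N_d)u}{1+(n-1)u}\ge\min(N_du,1)\ge1-f_d(u).
\]
Thus \eqref{diagpart} and \eqref{offpart} give $E\tr(\Psi G)\ge nEw=n$.
\end{proof}

\begin{remark}
Let $p=r$. Add to both estimators the same data-dependent positive semi-definite matrix with range $\ker X^\T$, as in \citet[Section 3]{Tsukuma}. They become invertible, and the difference of their ordinary Stein losses is still \eqref{diff}. So Theorem \ref{th1} also holds for these completions whenever their risks are finite.
\end{remark}

\begin{remark}
The estimators of \citet{HL} do not dominate $\hat\Sigma_{a_o}$ over $\mathcal P$ when $n(r-n)>r$. They correspond to $A=I_n+bK^{-\alpha}/\tr K^{-\alpha}$ with $\alpha,b>0$, so that $\ln|A|\le b$. Let a column of $Z$ be $\mathcal N(0,I_n/(1-\eps))$ on the first $n$ coordinates with probability $1-\eps$, and $\mathcal N(0,I_{r-n}/\eps)$ on the last $r-n$ coordinates otherwise. Let $B^\T B=\diag(I_n,\eta I_{r-n})$. If column $l$ is the only one of the second kind, then $\tr\{(A-I_n)G\}\to bG_{ll}$ as $\eta\to0$. By Fatou's lemma, $r^{-1}E\tr\{(A-I_n)G\}$, restricted to these events, has lower limit at least $bn(r-n)(1-\eps)^{n-1}/r$. This exceeds $b$ for small $\eps$. A second use of Fatou's lemma shows that the excess persists when a small normal noise is added and the law is standardized.
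\end{remark}

\subsection{Admissibility from the threshold on}

Call a law \emph{simple} if it is a finite mixture of nondegenerate normal laws and is symmetric about the origin. We study an arbitrary estimator which satisfies, for some $\delta\ge0$,
\begin{align}\label{H}
 R(\hat\Sigma)\le R(\hat\Sigma_{a_o})-\delta\qquad\text{for all $B$ and all simple $P\in\mathcal P$.}
\end{align}
Fix a $p\times r$ matrix $O$ with orthonormal columns. When $B$ has the same range as $O$, the loss depends on $\hat\Sigma$ only through $O^\T\hat\Sigma O$. This matrix is a function of $O^\T X$ and satisfies \eqref{H} in the model with $p=r$. We therefore take $p=r$ in the next two lemmas.

The first lemma makes $r-n$ coordinates invisible to the estimator, although they still count in the loss. For a nonsingular $n\times n$ matrix $\Xi$, let $\varphi_\Xi$ be the density of an $r\times n$ matrix with independent $\mathcal N_n(0,\Xi^\T\Xi)$ rows. Put
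\[
 \Phi(A)=\tr A-\ln|A|-n .
\]
This function is convex and continuous from the positive semi-definite matrices to $[0,\infty]$, and it vanishes only at $I_n$.

\begin{lemma}\label{hide}
Assume \eqref{H}, with $n<r=p$.
\begin{enumerate}
\item[(a)] Almost everywhere, $\hat\Sigma=a_oXA(X)X^\T$ with $A(X)$ positive definite.
\item[(b)] The function $\bar A(\Xi)=\int A(X)\varphi_\Xi(X)\,dX$ is bounded. Moreover,
\[
 \osc(W):=\sup_\Xi\|\bar A(W\Xi)-\bar A(\Xi)\|\to0\qquad\text{as }W\to I_n .
\]
\item[(c)] Let $(\theta_l,\xi_l)$, $1\le l\le n$, be independent copies of $(\theta,\xi)$, where $\theta$ has a positive law $\pi$ on a finite set, and the law of $\xi$ given $\theta$ is simple on $\mathbb R^n$. Let $\Xi=(\xi_1,\dots,\xi_n)$, $D=E\xi\xi^\T$ and $\bar A=\bar A(\Xi)$. Given these variables, let $X$ have density $\varphi_\Xi$. Then, for every probability $\kappa$ on the same finite set,
\begin{align}\label{hidden}
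 \delta+E\Phi(A(X))\le E\tr\bar A-\frac1rE\tr(\bar A\,\Xi^\T D^{-1}\Xi)
 -\frac{r-n}r\sum_{l=1}^nE\Big\{\frac{\kappa(\theta_l)}{\pi(\theta_l)}\bar A_{ll}\Big\}.
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with (a). For normal $P$ the risk of $\hat\Sigma_{a_o}$ is constant. Since $L\ge\frac12\tr(\Sigma^{-1}\hat\Sigma)-n\ln2$, it follows that $E\tr(\Sigma^{-1}\hat\Sigma)$ is bounded in $\Sigma$. Taking $\Sigma^{-1}=I_r+tgg^\T$ gives, with $C$ independent of $t>0$ and $g\in\mathbb R^r$,
\[
 \int g^\T\hat\Sigma g\;t^{n/2}\|g\|^ne^{-t\|X^\T g\|^2/2}\varphi_{I_n}(X)\,dX\le C/t .
\]
Integrate against $e^{-\|g\|^2/2}dg$. For fixed $X$ of rank $n$, substitute $g=g_0+t^{-1/2}h$, with $g_0\in\ker X^\T$ and $h$ in the range of $X$. The Jacobian cancels $t^{n/2}$. As $t\to\infty$, Fatou's lemma gives
\[
 \int\varphi_{I_n}(X)\iint g_0^\T\hat\Sigma g_0\,\|g_0\|^ne^{-(\|g_0\|^2+\|X^\T h\|^2)/2}\,dg_0\,dh\,dX=0 .
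\]
So $\hat\Sigma$ vanishes on $\ker X^\T$ for almost all $X$. It has rank $n$ almost everywhere because its risk is finite. This proves (a).

Next consider the setting of (c), first with $\kappa>0$, and put $\tau=\kappa/\pi$. Given $(\theta,\xi)$, draw $\zeta$ from $\mathcal N(0,\tau(\theta)I_{r-n})$. The vector obtained by stacking $D^{-1/2}\xi$ and $\zeta$ has a simple law $P\in\mathcal P$. For this law,
\[
 G=\Xi^\T D^{-1}\Xi+Y^\T Y,\qquad Y=(\zeta_1,\dots,\zeta_n).
\]
Apply \eqref{H} to $B=\Gamma\diag(D^{1/2},\eta I_{r-n})$, and average over an $r\times r$ matrix $\Gamma$ with independent standard normal entries. Given the $\theta_l$, $\Xi$ and $Y$, the rows of $X$ are then independent $\mathcal N_n(0,\Xi^\T\Xi+\eta^2Y^\T Y)$. The loss is a nonnegative function of $(A(X),G)$, and $R(\hat\Sigma_{a_o})$ does not depend on $B$. By Fatou's lemma, the averaged inequality remains true at $\eta=0$, where $X$ has conditional density $\varphi_\Xi$.

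The expected loss at $\eta=0$ is thus finite, so $\tr\{A(X)G\}$ and $\ln|A(X)|$ are integrable. Integrating out $Y$ in \eqref{diff}, and using $E\tr G=nr$, we find, with $A=A(X)$,
\begin{align}\label{pre}
 \delta+\frac1rE\tr(A\,\Xi^\T D^{-1}\Xi)+\frac{r-n}r\sum_lE\{\tau(\theta_l)A_{ll}\}-E\ln|A|\le n .
\end{align}

Take $\kappa=\pi$. As $r-n\ge1$ and $\ln|A|\le\tr A/(2r)+n\ln(2r)$, we get $E\tr A\le C(n,r)$ for every simple law of $\xi$. For a given nonsingular $\Xi^0$, use the equal mixture of the $2n$ laws $\mathcal N(\pm\xi_l^0,\sigma^2I_n)$ centered at its columns and their opposites. Letting $\sigma\to0$, Fatou's lemma gives $\tr\bar A(\Xi^0)\le(2n)^nC(n,r)$. So $\bar A$ is bounded. Now \eqref{pre} can be rearranged into \eqref{hidden}, which extends to all $\kappa$ by continuity.

Finally, the substitution $X\mapsto X\Xi^{-1}$ shows that
\[
 \sup_X|\varphi_{W\Xi}(X)-\varphi_\Xi(X)|\big/\varphi_{2\Xi}(X)
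\]
does not depend on $\Xi$. It tends to zero as $W\to I_n$. Since $\tr\bar A(2\Xi)$ is bounded, (b) follows.
\end{proof}

The second lemma reduces the estimator to a function of ranks. A \emph{mark} is either a symbol $*$ or a point of $[0,1]^n$. Take $n$ marks, indexed by $l=1,\dots,n$, with no tie in any coordinate. Let $J_1$ be the set of indices whose mark is not $*$. For $j=1,\dots,|J_1|$, sort $J_j$ by increasing $j$th coordinate, call $l_j$ its first element, and put $J_{j+1}=J_j\setminus\{l_j\}$. Put $J_j=\emptyset$ for $j>|J_1|$. The \emph{pattern} $T$ of the marks consists of $J_1$ and these orderings. There are finitely many patterns. The $j$th ordering involves at most $n-j+1$ marks, and this is what will make the threshold exact.

Let $P_\eps$ be the law of a mark which equals $*$ with probability $\eps$ and is uniform on $[0,1]^n$ otherwise. Under $E_\eps$ the marks are independent with law $P_\eps$. Under $E_\eps^{l,Q}$ the $l$th mark has law $Q$ instead. Call $Q$ \emph{feasible} if
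\begin{align}\label{feas}
 Q=\frac1r\sum_{j=1}^nQ_j+\frac{r-n}r\,Q_0,
\end{align}
where $Q_0,\dots,Q_n$ are finitely supported laws of marks, and $Q_j$ is carried by $\{u\in[0,1]^n:u_j=0\}$ for $j\ge1$.

\begin{lemma}\label{rank}
Assume \eqref{H}, with $n<r=p$. To each pattern $t$ one can attach a positive definite matrix $A_t$ and a finite number $\Phi_t\ge\Phi(A_t)$ such that, for $0\le\eps<1$ and every feasible $Q$,
\begin{align}\label{rankineq}
 \delta+E_\eps\Phi_T\le\sum_{l=1}^n\big\{E_\eps(A_T)_{ll}-E_\eps^{l,Q}(A_T)_{ll}\big\}.
\end{align}
If $\Phi_t=0$ for the pattern whose marks are all $*$, then $\hat\Sigma=\hat\Sigma_{a_o}$ almost everywhere.
\end{lemma}

Forcing a rule to depend only on ranks by means of Ramsey's theorem is a known device; see \citet{MSM}, \citet{CDFS} and, for several coordinates, \citet{DKL} and \citet{CKZ}. We use its ultrafilter form. The additional point here is that, by Lemma \ref{hide}(b), observation $l_j$ drops out of all orderings after the $j$th.

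\begin{proof}
\emph{Iterated limits.} Fix a nonprincipal ultrafilter on $\mathbb N$. For a bounded function of an ordered list of integer variables, let $\Lim$ denote the limit along the ultrafilter in the first variable, then in the second, and so on. Thus earlier variables are much larger than later ones. The operation $\Lim$ is linear and monotone, and it commutes with continuous maps. Variables on which the function does not depend may be removed from the list.

A random entry \emph{of level $s$} will mean $\omega s+g$, with $\omega$ a uniform random sign and $g$ standard normal. All signs and normal variables are independent. For a pattern $t$, define an $n\times n$ random matrix $\Xi_t$ as follows. Its entry $(j,l)$ has a variable level if $l\in J_j$, equals $0$ if $l\in J_1\setminus J_j$, and is standard normal if $l\notin J_1$. List the levels row by row, following the ordering of $J_j$ within row $j$. The matrix $\Xi_t$ is almost surely nonsingular. Set
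\[
 A_t=\Lim E\bar A(\Xi_t).
\]
If $J_1\neq\emptyset$, put $\Phi_t=\Phi(A_t)$. If $J_1=\emptyset$, put $\Phi_t=E\int\Phi(A(X))\varphi_{\Xi_t}(X)\,dX$. This is at least $\Phi(A_t)$ by Jensen's inequality, and it vanishes only if $A=I_n$ almost everywhere.

\emph{A family of simple laws.} Fix $0<\eps<1$, a feasible $Q$ and an integer $m\ge2$. Turn marks into \emph{labels} by keeping $*$ and replacing each coordinate $u_j$ by $\max(1,\lceil mu_j\rceil)$. Let $P_\eps'$ and $Q_0'$ be the images of $P_\eps$ and $Q_0$. For $j\ge1$, define $Q_j'$ in the same way from $Q_j$, except that coordinate $j$ receives the label $0$. Form $Q'$ from the $Q_j'$ as in \eqref{feas}, and set
\[
 \pi=(1-1/m)P_\eps'+Q'/m,\qquad \kappa=Q_0' .
\]
Write $\theta(j)$ for the $j$th coordinate of a label. Under $\pi$, the event $\theta(j)=0$ has probability $1/(rm)$, and the conditional law of $\theta$ given this event is $Q_j'$.

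Introduce the ordered list of variables
\[
 s_{1,0},s_{1,1},\dots,s_{1,m},\ s_{2,0},\dots,s_{2,m},\ \dots,\ s_{n,0},\dots,s_{n,m}.
\]
Given $\theta=*$, let $\xi$ be standard normal. Given any other label, let the $j$th coordinate of $\xi$ have level $s_{j,\theta(j)}$. These conditional laws are simple, and $D$ is diagonal. We will apply $\Lim$ to \eqref{hidden}.

\emph{Only the pattern remains.} Fix labels $\theta_1,\dots,\theta_n$ with no tie in any coordinate, and let $t$ be their pattern. We claim that
\begin{align}\label{claim}
 \Lim E\{\bar A(\Xi)\mid\theta_1,\dots,\theta_n\}=A_t .
\end{align}
Let $\Xi^{(0)}=\Xi$, and obtain $\Xi^{(j)}$ from $\Xi^{(j-1)}$ by setting to zero the entries of column $l_j$ below row $j$. All these matrices are almost surely nonsingular. We have
\[
 \Xi^{(j-1)}=W\,\Xi^{(j)},\qquad W=I_n+yv^\T,
\]
where $y$ is the deleted part of the column and $v^\T$ is row $l_j$ of $(\Xi^{(j)})^{-1}$. When the columns $l_1,\dots,l_j$ are placed first, $\Xi^{(j)}$ is block upper triangular, with an upper triangular leading $j\times j$ block. Let $F$ be its lower right block, and let $a^\T$ be the part of row $j$ above $F$. Then
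\[
 v^\T=\big(0,\dots,0,\,1,\,-a^\T F^{-1}\big)\big/\Xi_{j,l_j},
\]
with the $1$ in position $j$. Let $s$ be the level of $\Xi_{j,l_j}$. Since $l_j$ comes first in $J_j$, the quantities $y$, $a$ and $F$ involve only variables that come after $s$. So $W$ does not depend on the variables before $s$, and $W\to I_n$ almost surely as $s\to\infty$ with the later variables fixed. By bounded convergence, $\Lim E\osc(W)=0$. Hence passing from $\Xi^{(j-1)}$ to $\Xi^{(j)}$ does not change $\Lim E\bar A$. The last matrix $\Xi^{(|J_1|)}$ has the law of $\Xi_t$, with its levels listed in the same order. This proves \eqref{claim}.

\emph{Passage to the limit.} Below, $O(1/m)$ refers to $m\to\infty$ with everything else fixed. Suppose that one label has any law and that the others are drawn independently from $\pi$. Except with probability $O(1/m)$, the others all come from the component $P_\eps'$ and there is no tie. In that case the labels have the same pattern as the underlying marks. Since $\bar A$ is bounded, \eqref{claim} gives
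\begin{align*}
 \Lim E\bar A_{ll}&=E_\eps(A_T)_{ll}+O(1/m),\\
 \Lim E\Big\{\frac{\kappa(\theta_l)}{\pi(\theta_l)}\bar A_{ll}\Big\}&=E_\eps^{l,Q_0}(A_T)_{ll}+O(1/m).
\end{align*}
Next,
\[
 \tr(\bar A\,\Xi^\T D^{-1}\Xi)=\sum_{j,l,l'}\bar A_{ll'}\,\Xi_{jl}\Xi_{jl'}/D_{jj}.
\]
The ratio $\Xi_{jl}/\sqrt{D_{jj}}$ involves only the variables $s_{j,0},\dots,s_{j,m}$. As $s_{j,0}\to\infty$, it converges in mean square to $\sqrt{rm}\,\omega_{jl}\mathbf 1\{\theta_l(j)=0\}$. A term with $l\ne l'$ therefore contributes $O\{rm/(rm)^2\}=O(1/m)$. A term with $l=l'$ contributes $\Lim E\{\bar A_{ll}\mid\theta_l(j)=0\}$. Thus
\[
 \Lim E\tr(\bar A\,\Xi^\T D^{-1}\Xi)=\sum_{j=1}^n\sum_{l=1}^nE_\eps^{l,Q_j}(A_T)_{ll}+O(1/m).
\]
On the left of \eqref{hidden}, keep only the labels without ties. Given such labels, with pattern $t$, the limit of the conditional expectation of $\Phi(A(X))$ is at least $\Phi_t$. This holds by definition if all labels are $*$, and by Jensen's inequality and \eqref{claim} otherwise. Letting $m\to\infty$ proves \eqref{rankineq} for $\eps>0$. Every pattern then has positive probability, so every $\Phi_t$ is finite and every $A_t$ is positive definite. The case $\eps=0$ follows by continuity.
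\end{proof}

We now choose $Q$. For $j=1,\dots,n$, put
\[
 n_j=n-j+1,\qquad r_j=r-j+1,\qquad d_j=\max\{d\le n_j:N_d\le r_j\},
\]
and let $\nu=\nu_{d_1}\otimes\dots\otimes\nu_{d_n}$. Write $[u]$ for the unit mass at $u$. As $\nu_{d_j}(\{0\})\ge1/r_j$, we can write $\nu_{d_j}=r_j^{-1}[0]+(1-r_j^{-1})\nu_j'$ with $\nu_j'$ a probability. Expand the factors of $\nu$ one after the other. Since $\prod_{i<j}(1-1/r_i)=r_j/r$, we see that $\nu$ is feasible, with
\begin{align}\label{dec}
 Q_j=\nu_1'\otimes\dots\otimes\nu_{j-1}'\otimes[0]\otimes\nu_{d_{j+1}}\otimes\dots\otimes\nu_{d_n},\qquad
 Q_0=\nu_1'\otimes\dots\otimes\nu_n' .
\end{align}

The law of the pattern under $\nu$ is explicit. Fix a pattern $t$ and $l\in J_1$. If $l\in J_j$, let $i_j$ be the number of elements that precede $l$ in $J_j$. Given that the $l$th mark is $u$, and given $J_1$, the prescribed ordering of $J_j$ has probability $\beta_{k,i_j}(u_j)/(k-1)!$, where $k=|J_j|$. For a uniform mark this probability is $1/k!$. The coordinates are independent. Hence giving the $l$th mark the law $\nu$, instead of the uniform law, multiplies the probability of $t$ by
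\begin{align}\label{ratio}
 \rho_l(t)=\prod_{j:\,l\in J_j}|J_j|\int\beta_{|J_j|,i_j}\,d\nu_{d_j}.
\end{align}

\begin{theorem}\label{th2}
Let $n<r\le p$ and $r\ge N_n$. Then $\hat\Sigma_{a_o}$ is admissible in the model \eqref{model} under the loss \eqref{loss}. More precisely, an estimator whose risk is at most that of $\hat\Sigma_{a_o}$ for all $B$ and all simple $P\in\mathcal P$ has the same risk as $\hat\Sigma_{a_o}$ for all $B$ and all $P\in\mathcal P$.
\end{theorem}

\begin{proof}
Assume \eqref{H} with $\delta=0$. Every $P\in\mathcal P$ has a density. So, by the reduction after \eqref{H}, applied to each $O$, it suffices to show that $\hat\Sigma=\hat\Sigma_{a_o}$ almost everywhere when $p=r$.

Since $N_d$ is strictly increasing, $N_{n_j}\le N_n-(j-1)\le r_j$. Hence $d_j=n_j\ge|J_j|$, and every factor in \eqref{ratio} equals $1$ by Lemma \ref{quad}. For functions of the pattern we therefore have
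\[
 E_\eps=\eps E_\eps^{l,[*]}+(1-\eps)E_\eps^{l,\nu}.
\]
For $0<\eps<1/r$, the law $Q=\nu+\eps([*]-Q_0)$ is feasible, with $Q_0$ as in \eqref{dec}. For this $Q$, inequality \eqref{rankineq} becomes
\begin{align}\label{step}
 E_\eps\Phi_T\le\eps\sum_{l=1}^n\big\{E_\eps^{l,Q_0}(A_T-I_n)_{ll}-E_\eps^{l,\nu}(A_T-I_n)_{ll}\big\}.
\end{align}
We conclude by a comparison of orders, in the spirit of the stepwise Bayes proofs of nonparametric admissibility \citep{MGV}. Suppose that some $\Phi_t$ is positive. Among the patterns with $\Phi_t>0$, let $h$ be the smallest number of marks $*$. The left side of \eqref{step} is at least a positive multiple of $\eps^h$. Patterns with fewer than $h$ marks $*$ have $A_t=I_n$, so the right side is $O(\eps^{h+1})$. This is impossible as $\eps\to0$. Thus all $\Phi_t$ vanish, and the last assertion of Lemma \ref{rank} ends the proof.
\end{proof}

\subsection{Size of the improvement}

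The largest guaranteed reduction of the risk is
\[
 \delta^*=\sup_{\hat\Sigma}\ \inf_{B,\,P\in\mathcal P}\big\{R(\hat\Sigma_{a_o})-R(\hat\Sigma)\big\}.
\]
It is zero for $r\ge N_n$ by Theorem \ref{th2}. For $r<N_n$, define
\[
 \mathcal E(n,r)=(n+1)\,H\Big(\frac{2\sqrt r}{n+1}\Big),\qquad H(y)=(1+y)\ln(1+y)+(1-y)\ln(1-y).
\]

\begin{theorem}\label{th3}
There is an absolute constant $C$ such that, for $n<r<N_n$ and $p\ge r$,
\[
 n^{-C}e^{-\mathcal E(n,r)}\le\delta^*\le n^{C}e^{-\mathcal E(n,r)} .
\]
If in addition $r\le c_0n$, then $\delta^*$ is at least a positive constant depending only on $c_0$. Both lower bounds are achieved by estimators of the form \eqref{est}.
\end{theorem}

\begin{proof}
Let $\ell_j$ be the orthonormal Legendre polynomials on $[0,1]$, which satisfy $\ell_j^2\le2j+1$. The spectral decomposition of the Bernstein--Durrmeyer operator \citep{Der} reads
\begin{align}\label{durr}
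 k\sum_{i=0}^{k-1}\beta_{k,i}(u)\beta_{k,i}(v)=\sum_{j=0}^{k-1}\lambda_{k,j}\ell_j(u)\ell_j(v),
 \qquad\lambda_{k,j}=\prod_{i=1}^j\frac{k-i}{k+i}.
\end{align}
The numbers $\lambda_{k,j}$ decrease in $j$, and $\lambda_{k,k}=0$.

First we show that
\begin{align}\label{lam}
 \ln\lambda_{n_j,d_j}=-\mathcal E(n_j,r_j)+O(\ln n)\qquad\text{whenever }d_j<n_j .
\end{align}
Write $k=n_j$ and $d=d_j$. From $N_d\le r_j<N_{d+1}$ we get $d\le2\sqrt{r_j}<d+2\le k+1$. With $g(s)=\ln\{(k+1+s)/(k+1-s)\}$,
\[
 \mathcal E(k,r_j)=\int_0^{2\sqrt{r_j}}g(s)\,ds,\qquad
 -\ln\lambda_{k,d}=\sum_{i=1}^dg(i)+\ln\frac{k(k+1)}{(k-d)(k+1+d)} .
\]
The function $g$ is increasing, and its integral over any unit subinterval of $[0,k+1]$ is at most $1+\ln(2k+2)$. This gives \eqref{lam}.

Secondly, we prove the lower bounds. Let $\mathcal B$ be the bijection $\psi\mapsto\sum_i\psi_i\beta_{n,i}$ from $\mathbb R^n$ onto the polynomials of degree less than $n$, viewed in $L^2[0,1]$. By \eqref{durr}, $\mathcal B\mathcal B^*\ell_j=(\lambda_{n,j}/n)\ell_j$. Since $f_d$ has degree $d-1$ and $f_d^2\le f_d$, the scores in \eqref{est} satisfy
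\begin{align}\label{scores}
 \sum_i\psi_i^2\le\frac n{\lambda_{n,d-1}}\int_0^1f_d^2\le\frac n{N_d\,\lambda_{n,d-1}}\le\frac1{\lambda_{n,d-1}} .
\end{align}
As $r<N_n$, we have $d_1<n$, so we may take $d=d_1+1$. Then $\gamma\ge n/(rN_d)\ge n^{-3}$ and $c=O(n)$. Theorem \ref{th1}, \eqref{scores} and \eqref{lam} give the first lower bound.

If $r\le c_0n$, take instead $d=\lceil\sqrt{8r}\,\rceil$, so that $2r\le N_d\le6r$. For $n$ large in terms of $c_0$, we have $d\le n/2$. Then $\gamma\ge1/(2c_0)$, $c=O(c_0)$ and $-\ln\lambda_{n,d-1}\le2d^2/n=O(c_0)$. So $\gamma^2/(4V)$ is bounded below in terms of $c_0$. Theorem \ref{th1} also covers the finitely many remaining pairs $(n,r)$.

Finally, we prove the upper bound. Assume \eqref{H}, and apply \eqref{rankineq} with $\eps=0$ and $Q=\nu$. Hadamard's inequality gives $\Phi(A)\ge\sum_l(A_{ll}-1-\ln A_{ll})$. With \eqref{ratio}, and since $1+\ln a-\rho a\le-\ln\rho$, we obtain
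\[
 \delta\le\sum_lE_0\big\{1+\ln(A_T)_{ll}-\rho_l(T)(A_T)_{ll}\big\}\le-E_0\sum_l\ln\rho_l(T).
\]
When $\eps=0$ we have $|J_j|=n_j$, and each position in $J_j$ is occupied by exactly one index $l$. Therefore
\begin{align}\label{upper}
 \delta\le-\sum_{j=1}^n\sum_{i=0}^{n_j-1}\ln(1+y_{ji}),\qquad y_{ji}=n_j\int\beta_{n_j,i}\,d\nu_{d_j}-1 .
\end{align}
We have $\sum_iy_{ji}=0$. Integrate \eqref{durr}, with $k=n_j$, against $\nu_{d_j}\otimes\nu_{d_j}$. The terms of degrees $1,\dots,d_j-1$ vanish, and so
\[
 \sum_iy_{ji}^2=n_j\sum_{h=d_j}^{n_j-1}\lambda_{n_j,h}\Big(\int\ell_h\,d\nu_{d_j}\Big)^2\le n^3\lambda_{n_j,d_j}.
\]
Put $\eta=n^4\max_j\lambda_{n_j,d_j}$. If $\eta\le1/4$, then all $|y_{ji}|\le1/2$, and \eqref{upper} gives $\delta\le\sum_{j,i}y_{ji}^2\le\eta$. Otherwise, we use the fact that $\delta$ cannot exceed the risk of $\hat\Sigma_{a_o}$ under normality. That risk is $n\ln r-\sum_{j}E\ln\chi^2_{r_j}\le n\ln r$, because $r_j\ge2$. In both cases $\delta\le4\eta\,n\ln r$.

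It remains to bound $\eta$. Indices with $d_j=n_j$ contribute zero. For the others, use \eqref{lam} and the expansion
\[
 \mathcal E(n,r)=\sum_{h\ge1}\frac{4^h}{h(2h-1)}\Big(\frac r{n+1}\Big)^h(n+1)^{1-h}.
\]
Since $r\ge n+1$, we have $r_j/(n_j+1)\ge r/(n+1)$. Together with $n_j\le n$, this gives $\mathcal E(n_j,r_j)\ge\mathcal E(n,r)$. Hence $\ln\eta\le-\mathcal E(n,r)+O(\ln n)$, which completes the proof.
\end{proof}

The expansion above shows that $\ln\delta^*\sim-4r/n$ when $n\ln n\ll r\ll n^2$. At the last rank that allows an improvement, $r=N_n-1$, Theorem \ref{th3} gives $\ln\delta^*=-n\ln4+O(\ln n)$. The theorem does not determine the polynomial factor. In particular, the exact order of $\delta^*$ for bounded $r/n$ remains open.

\section{Numerical illustration}\label{num}

For $n\le3$ we have $N_n\le n+1$, so $\hat\Sigma_{a_o}$ is admissible for every $r>n$. The first improvement occurs at $n=4$, $r=5$, where $f_4(u)=(1-u)(1-2u)^2$. Table \ref{tab} lists the first cases. Its entries are computed from the formulas of Section \ref{main} and involve no simulation.

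\begin{table}[!htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cclcc}
$n$ & ranks $n<r<N_n$ & scores $\psi_0,\dots,\psi_{n-1}$ & $c$ & $\gamma^2/(4V)$ at $r=n+1$\\
\hline
4 & $5$ & $1,\ -\frac23,\ \frac13,\ 0$ & $6$ & $1.1\times10^{-4}$\\
5 & $6,7,8$ & $1,\ -1,\ \frac79,\ -\frac13,\ \frac19$ & $6.5$ & $4.2\times10^{-4}$\\
6 & $7,\dots,11$ & $1,\ -\frac65,\ \frac{11}{10},\ -\frac35,\ \frac15,\ 0$ & $6.8$ & $6.3\times10^{-4}$\\
\hline
\end{tabular}
\caption{The estimators \eqref{est} with $d=n$, and their guaranteed reduction of the risk, rounded down.}
\label{tab}
\end{table}

These guaranteed reductions are small, and they are much smaller than those available under normality. The designs with $n<r$ simulated by \citet{HL} have $n=30$ and $r\in\{40,50,60,150\}$. As $N_{30}=240$, each of them admits a distribution-free improvement, while no rank $r\ge240$ does. For $r=10\,000$ and $n<r$, such an improvement exists exactly when $n\ge200$.

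\end{document}
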